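# Limits to the Accuracy Ordering of CGME, LSQR and LSMR for Linear Discrete Ill-Posed Problems with White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** For discrete ill-posed problems with Gaussian white noise, Jia concluded that the best LSMR iterate is at least as accurate as the best LSQR iterate, that CGME is less accurate, and that a modified CGME method (MCGME) matches LSQR. We show that this ordering fails already in the standard model $\sigma_i=i^{-\alpha}$, $|u_i^Tb_{true}|=\sigma_i^{1+\beta}$. Let the noise level $\eta$ satisfy $\eta\|A\|_F\to0$, and let the dimension grow faster than the transition point of the truncated SVD. For each $\alpha>1/2$ and every sufficiently large $\beta$, with probability tending to one, all LSMR iterates are less accurate than the best LSQR iterate. We determine the leading term of the gap, which is of order $1/\beta$. Under the same assumptions, the best error of MCGME is below $0.61$ times that of LSQR. For $\alpha<1/2$ and $2\alpha\beta>1$, we find the limiting ratio of the best LSMR and LSQR errors in closed form; it lies on either side of one, depending on the smoothness. Outside the model, we construct problems of order $n$ with clustered singular values on which any prescribed one of CGME, LSQR and LSMR beats the other two by a factor of order $\sqrt n$.

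## 1. Introduction and Preliminaries

We study the problem
$$\min_x\|Ax-b\|,\qquad A\in\mathbb R^{m\times n},\quad m\ge n,\quad b=b_{true}+e,\quad b_{true}=Ax_{true},\tag{1.1}$$
where $\|\cdot\|$ is the 2-norm and $e$ is Gaussian white noise with covariance $\eta^2I$. The singular values $\sigma_1>\dots>\sigma_n>0$ are simple, with left and right singular vectors $u_i$ and $v_i$. Since $x_{naive}=A^\dagger b$ is dominated by noise, Krylov solvers are stopped early. We measure a solver by its best error in exact arithmetic, for example
$$E_{lsqr}=\min_k\|x_k^{lsqr}-x_{true}\|.$$

The standard model with power law decay [6, 8] is
$$\sigma_i=i^{-\alpha},\qquad |u_i^Tb_{true}|=\sigma_i^{1+\beta},\qquad \gamma:=\frac1{2\alpha}>0,\qquad a:=\beta-\gamma>0.\tag{1.2}$$
The inequality $a>0$ is the discrete Picard condition, and a larger $a$ means a smoother solution. Signal and noise have equal size at $k_0=\eta^{-1/(\alpha+\alpha\beta)}$, the transition point of the truncated SVD (TSVD). By the *small noise limit* we mean any sequence of problems (1.2), with $\alpha$ and $\beta$ fixed, along which
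$$\eta\|A\|_F\to0,\qquad n/k_0\to\infty.\tag{1.3}$$
For $\alpha>1/2$ the first condition just says that $\eta\to0$.

Nemirovskii [10] and Hanke [4] established optimal convergence orders of conjugate gradient type methods for deterministic noise, and Blanchard and Mathé [1] treated more general smoothness and noise assumptions. For white noise and $\alpha>1/2$, Hucker and Reiß [7] proved that the interpolated LSQR path attains the minimax rate. Such results hold up to constant factors, so they cannot order two solvers with the same rate.

Jia [8] compared the solvers through their rank $k$ approximations and the singular values of their projected matrices, which improve from CGME to LSQR to LSMR. He concluded that $E_{lsmr}\le E_{lsqr}$ [8, Abstract and Remark 6.3], that CGME is generally less accurate than LSQR, and that his MCGME method has the same regularization ability as LSQR.

We compare the best errors themselves. The first three results below concern the small noise limit.

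- For $\alpha>1/2$, with the small noise limit taken first,
$$\frac{E_{lsmr}}{E_{lsqr}}=1+\frac{(1+\gamma)(\log3-1)}{2\beta}+o(1/\beta)\qquad(\beta\to\infty).$$
So LSQR is strictly better for sufficiently smooth solutions. Each further member of the family that begins with CGME, LSQR and LSMR loses accuracy in the same way (Theorem 5.2).
- For $\alpha<1/2$, this ratio has an explicit limit $R(a)$, which is below one for small $a$ and above one for large $a$ (Theorem 5.1).
- For $\alpha>1/2$ and large $\beta$, MCGME improves on LSQR by at least an explicit constant factor (Theorem 6.1).
- For general spectra, no two of CGME, LSQR and LSMR can be ordered, even up to a factor $o(\sqrt n)$ (Theorem 7.1).

To our knowledge these comparisons are new. The main outside tool is the hard edge universality theorem of Eichinger, Lukić and Woracek [3].

Section 2 describes the solvers by polynomials. Section 3 treats exact data, and Section 4 adds the noise. Sections 5–7 contain the main results, and Section 8 concludes. We write $\delta_z$ for the unit mass at $z$ and $\mathrm e$ for Euler's number, and $O_P$ denotes a bound in probability.

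## 2. The CGME, LSQR, LSMR and MCGME algorithms

Put $\lambda_i=\sigma_i^2$, $b_i=u_i^Tb$, $e_i=u_i^Te$ and $c_i=v_i^Tx_{true}$ for $i\le n$. Almost surely no $b_i$ vanishes. A polynomial $r$ with $r(0)=1$ determines $g=(1-r)/\lambda$ and $x(r)=g(A^TA)A^Tb$, and
$$v_i^T(x(r)-x_{true})=g(\lambda_i)\sigma_ie_i-r(\lambda_i)c_i=\frac{e_i-r(\lambda_i)b_i}{\sigma_i}.\tag{2.1}$$

Following [4], for an integer $j\ge0$ let $x_{k,j}$ minimize $\|(A^TA)^{j/2}(x-x_{naive})\|$ over the Krylov subspace $\mathcal K_k=\mathcal K_k(A^TA,A^Tb)$, and put
$$E_j=\min_{0\le k\le n}\|x_{k,j}-x_{true}\|.$$
Then $j=1$ is LSQR, $j=2$ is LSMR and, for square $A$, $j=0$ is CGME.

Let $\hat\nu=\sum_{i\le n}b_i^2\lambda_i^{-1}\delta_{\lambda_i}$. We have $x_{k,j}=x(r_{k,j})$, where $r_{k,j}$ minimizes $\int\lambda^jr^2d\hat\nu$ subject to $\deg r\le k$ and $r(0)=1$. Equivalently,
$$\int\lambda^{j+1}r_{k,j}\,p\,d\hat\nu=0\qquad(\deg p<k).\tag{2.2}$$

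We use some standard facts about such orthogonal polynomials [2, Chapter I]. Their zeros $\theta_1<\dots<\theta_k$ are positive, and each $\theta_l$ decreases as $k$ grows. If the measure has more than $k$ mass points, the zeros for $j$ and $j+1$ interlace, and those for $j+1$ are the larger ones. With $\rho(r)=-r'(0)=\sum_l1/\theta_l$, the factorization of $r$ gives
$$|r(z)|\le\mathrm e^{\rho|z|}\quad(z\in\mathbb C),\qquad 0\le r(\lambda)\le\mathrm e^{-\rho\lambda}\quad(0\le\lambda\le\theta_1).\tag{2.3}$$

The next lemma is Nemirovskii's argument [10], with the exponential bound used in [7].

**Lemma 2.1.** *For $j,k\ge1$ and $r=r_{k,j}$, we have $\sum_ir(\lambda_i)^2b_i^2\le\sum_i\mathrm e^{-\rho(r)\lambda_i}b_i^2$.*

*Proof.* Let $w=r/(1-\lambda/\theta_1)$. Then $(\lambda^{j-1}-\theta_1^{j-1})rw\le0$ for $\lambda>0$, so (2.2) gives $\int\lambda^2rw\,d\hat\nu\ge0$. Since $r^2=rw-\lambda rw/\theta_1$, we obtain $\int\lambda r^2d\hat\nu\le\int\lambda rw\,d\hat\nu$. Finally, $rw\le\mathrm e^{-\rho\lambda}$ on $[0,\theta_1]$, and $rw\le0$ beyond $\theta_1$. ∎

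Lanczos bidiagonalization started with $b$ gives $A^TP_{k+1}=Q_{k+1}\bar B^T$, where $P_{k+1}$ and $Q_{k+1}$ have orthonormal columns and $\bar B$ is lower bidiagonal of order $k+1$. The MCGME iterate [8] is
$$x_k^{mcgme}=Q_{k+1}\bar C^\dagger P_{k+1}^Tb,$$
where $\bar C$ is the best rank $k$ approximation to $\bar B$.

**Lemma 2.2.** *Let $k<n$, let $\vartheta_0<\dots<\vartheta_k$ be the eigenvalues of $\bar B\bar B^T$, and let $w=\prod_{l\ge1}(1-\lambda/\vartheta_l)$. Then $x_k^{mcgme}=x(r)$ with*
$$r=(1+c_*\lambda)w,\qquad c_*=\frac{1/w(\vartheta_0)-1}{\vartheta_0}.$$
*Moreover, for $\deg p<k$ and nonzero $\phi$ with $\deg\phi\le k$,*
$$\int\lambda^3wp\,d\hat\nu=\vartheta_0\int\lambda^2wp\,d\hat\nu,\qquad \vartheta_0\le\frac{\int\lambda^2\phi^2d\hat\nu}{\int\lambda\phi^2d\hat\nu}.\tag{2.4}$$

*Proof.* The polynomial $g=(1-r)/\lambda$ has degree at most $k$, vanishes at $\vartheta_0$, and equals $1/\vartheta_l$ at the other $\vartheta_l$. Hence $\bar C^\dagger=\bar B^Tg(\bar B\bar B^T)$. As $\bar B\bar B^T$ is the Lanczos matrix of $(AA^T,b)$, we have $P_{k+1}g(\bar B\bar B^T)P_{k+1}^Tb=g(AA^T)b$. This proves the first claim.

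The spectral measure of $(AA^T,b)$ is $\lambda\hat\nu$ plus a possible atom at zero, and $(\lambda-\vartheta_0)w$ is its orthogonal polynomial of degree $k+1$. Testing against $\lambda p$ gives the identity in (2.4). The inequality is the Rayleigh quotient bound for the smallest Ritz value. ∎

## 3. Some results on orthogonal polynomials in [3]

For $d>0$ let
$$\Phi_d(z)={}_0F_1(;d+1;-z)=\Gamma(d+1)z^{-d/2}J_d(2\sqrt z).$$

**Theorem 3.1** ([3, Theorem 1.6 and Definition 1.5(ii)]). *Let $\omega$ be a finite measure on $[0,1]$ with $\omega[0,z)\sim Cz^d/d$ as $z\downarrow0$, where $C,d>0$. Let $\phi_k$ minimize $\int\phi^2d\omega$ subject to $\deg\phi\le k$ and $\phi(0)=1$, and write the minimum as $C\,\Gamma(d)\Gamma(d+1)T_k^{-d}$. Then $T_{k+1}/T_k\to1$, and $\phi_k(z/T_k)\to\Phi_d(z)$ locally uniformly in $\mathbb C$.*

In the notation of [3], $\phi_k=K(k+1,\cdot,0)/K(k+1,0,0)$, and the minimum is $1/K(k+1,0,0)$. Since $\omega$ has no atom at zero, $T_k\uparrow\infty$.

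To apply the theorem we rescale (1.2), which leaves ratios of errors unchanged. Define $h$ and $\tau$ by
$$h=\frac{a^a}{\Gamma(a+1)^2},\quad\tau^{1+\beta}=h\eta^2\quad(\alpha>\tfrac12);\qquad h=1,\quad\gamma\tau^{a+2}=\eta^2\|A\|_F^2\quad(\alpha<\tfrac12).$$
Put $D=\tau^{-\gamma}$. In the first case $D\asymp k_0$, and in the second $(k_0/D)^{2\alpha(a+2)}\asymp(n/k_0)^{1-2\alpha}$. In both cases (1.3) gives $D\to\infty$ and $n/D\to\infty$.

Divide $A$ by $\sqrt\tau$ and multiply $b$ by $(h/(\gamma\tau^{a+1}))^{1/2}$. Until the end of Section 6, the old symbols denote the rescaled quantities:
$$\lambda_i=(D/i)^{2\alpha},\qquad c_i^2=\frac{h\lambda_i^\beta}{\gamma D},\qquad \eta^2=\begin{cases}1/(\gamma D),&\alpha>1/2,\\ \|A\|_F^{-2}=o(1/D),&\alpha<1/2.\end{cases}$$
Extend the first two formulas to all $i\ge1$, and set
$$\nu=\sum_{i\ge1}c_i^2\delta_{\lambda_i},\qquad \xi=\eta^2\sum_{i\le n}\lambda_i\delta_{\lambda_i}.$$
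Comparing sums with integrals, we find that, weakly on bounded intervals,
$$\nu\to h\lambda^{a-1}d\lambda,\qquad \xi\to\xi_\infty:=\begin{cases}\lambda^{-\gamma}d\lambda,&\alpha>1/2,\\ \delta_0,&\alpha<1/2.\end{cases}\tag{3.1}$$
We also have
$$\nu[0,z]\le Cz^a,\quad \xi[0,z]\le C(1+z),\quad \int_{(z,\infty)}\frac{d\xi}\lambda\le D\eta^2z^{-\gamma},\quad d\xi\le\frac{\gamma D\eta^2}h\lambda^{1-\beta}d\nu.\tag{3.2}$$

Let $\phi_{k,j}$ be defined like $r_{k,j}$, with $\nu$ in place of $\hat\nu$. Put
$$M_{k,j}=\int\lambda^j\phi_{k,j}^2d\nu,\qquad \|p\|_{(j)}^2=\int\lambda^{j+2}p^2d\nu,$$
and define the increasing sequence $t_k$ by $M_{k,0}=h\Gamma(a)\Gamma(a+1)t_k^{-a}$. The index $k$ may vary along the sequence of problems.

**Lemma 3.2.** *Every $t\in(0,\infty)$ is the limit of $t_k$ for a suitable choice of $k$. If $t_k\to t$, then $k=o(n)$, $t_{k\pm1}\to t$, and*
$$\phi_{k,j}(z)\to\Phi_{a+j}(tz)\ \text{ locally uniformly},\qquad M_{k,j}\to h\Gamma(a+j)\Gamma(a+j+1)t^{-a-j}.\tag{3.3}$$
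*For $i,j\ge1$,*
$$\int\phi_{k,i}\phi_{k,j}\,d\nu\to hG_{ij}t^{-a},\qquad G_{ij}=\binom{i+j}i\frac{\Gamma(a)\Gamma(a+i+1)\Gamma(a+j+1)}{\Gamma(a+i+j+1)}.\tag{3.4}$$
*Furthermore, if $\deg q<k$ and $\|q\|_{(j)}=1$, then*
$$|q(z)|\le M_{k-1,j+2}^{-1/2}\,\mathrm e^{\rho(\phi_{k,j})|z|}\ \text{ on }\mathbb C,\qquad |q|\le M_{k-1,j+2}^{-1/2}\ \text{ on }[0,\theta_1(\phi_{k,j})].\tag{3.5}$$

*Proof.* Up to a dilation and a factor, $\lambda^j\nu$ is the fixed measure $\sum_ii^{-2\alpha(\beta+j)}\delta_{i^{-2\alpha}}$. Theorem 3.1 applies to this measure with $C=\gamma$ and $d=a+j$. It yields scales $T_{k,j}$, and $t_k=\tau T_{k,0}$.

By Hurwitz's theorem, $\tau T_{k,j}\theta_l(\phi_{k,j})$ tends to the $l$th zero of $\Phi_{a+j}$ as $k\to\infty$. For every $j$, that zero is asymptotic to $(\pi l)^2/4$ as $l\to\infty$. Interlacing therefore forces $T_{k,j+1}/T_{k,j}\to1$. This proves (3.3) and the claims about $t_k$. Since $\theta_1(\phi_{k,0})<\lambda_k$, we also get $k=O(D)$.

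For $j\ge1$ we have $\int_{(z,\infty)}\phi_{k,j}^2d\nu\le M_{k,j}z^{-j}$. We may therefore pass to the limit under the integral in (3.4). The limit is a Weber–Schafheitlin integral [12, §13.41].

The orthonormal polynomials of $\lambda^{j+2}\nu$ are $p_l=p_l(0)\phi_{l,j+1}$, and $\sum_{l<k}p_l(0)^2=1/M_{k-1,j+2}$. For $l<k$, the zeros of $\phi_{l,j+1}$ exceed the corresponding zeros of $\phi_{k,j}$. Expanding $q$ in the $p_l$ and using the Cauchy–Schwarz inequality and (2.3) gives (3.5). ∎

## 4. The effect of the noise

Call a sequence of entire functions $F$ *tame* if $|F(z)|\le C\mathrm e^{C|z|}$ with one constant $C$. The functions may depend on the noise. If $r$ is tame and $r(0)=1$, then $g=(1-r)/\lambda$ is tame.

**Lemma 4.1.** *On events of probability tending to one, $\lambda^2\hat\nu\to h\lambda^{a+1}d\lambda+\xi_\infty$ weakly on bounded intervals. On the same events, for all tame polynomials $F$ and $r$ with $r(0)=1$, and for every fixed $K>0$,*
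$$\int F\lambda^2d\hat\nu=\int F\lambda^2d\nu+\int F\,d\xi+o(1)\Big(1+\int|F|\lambda^2d\nu\Big),\tag{4.1}$$
$$\|x(r)-x_{true}\|^2=(1+o(1))\int r^2d\nu+\int g^2d\xi+o(1),\tag{4.2}$$
$$W(K):=\sum_{i\le n}(1-\mathrm e^{-K\lambda_i})e_i^2\to\int\frac{1-\mathrm e^{-K\lambda}}\lambda\,d\xi_\infty.\tag{4.3}$$

*Proof.* Let $L=(\log D)^{2/(2+\beta)}$. Then $\mathrm e^{CL}=D^{o(1)}$ for every $C$, and $L^{1+\beta}/\log D\to\infty$. Put
$$Z_1=\sum_{i\le n}\lambda_i(e_i^2-\eta^2)\delta_{\lambda_i},\qquad Z_2=\sum_{i\le n}\sigma_ic_ie_i\,\delta_{\lambda_i}.$$
The variances of $Z_1[0,L]$ and $Z_2[0,L]$ are at most $2\eta^2L\,\xi[0,L]$ and $\eta^2L\,\nu[0,L]$, hence at most $D^{-1+o(1)}$. Fewer than $DL^{-\gamma}$ indices have $\lambda_i>L$. By Kolmogorov's maximal inequality, the Gaussian tail bound and Markov's inequality, with probability tending to one
$$\sup_{z\le L}|Z_l[0,z]|\le D^{-1/3}\ \ (l=1,2),\qquad \max_{\lambda_i>L}|e_i|\le2\eta\sqrt{\log D},\qquad \sum_{\lambda_i>L}e_i^2\le L^{-\gamma/2}.$$
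These are the events in the statement.

On $[0,L]$, a tame $F$ and its derivative are bounded by $D^{o(1)}$. Summation by parts gives $\int_{[0,z]}F\,dZ_l=o(1)$, uniformly for $z\le L$. The atoms of $\nu$ with $i>n$ lie near zero and have total mass $o(1)$. Expanding $\lambda_ib_i^2=\lambda_i(\sigma_ic_i+e_i)^2$ and the square of (2.1) now proves the weak convergence, and all three formulas restricted to $[0,L]$.

For $\lambda_i>L$ we have $\lambda_ic_i^2\ge hL^{1+\beta}\eta^2$, so $|e_i|\le o(1)\sigma_i|c_i|$ uniformly. On this range, therefore, $d\hat\nu=(1+o(1))d\nu$ and $d\xi\le o(1)\lambda^2d\nu$. Since $g^2\le2(1+r^2)/\lambda^2$, both $\sum_{\lambda_i>L}g(\lambda_i)^2\lambda_ie_i^2$ and $\int_{(L,\infty)}g^2d\xi$ are $o(1)(1+\int r^2d\nu)$. Together with (3.2), this accounts for the range $\lambda>L$ in (4.1)–(4.3). ∎

Until the end of Section 6, the noise is an arbitrary sequence of realizations from these events. A limit relation proved for every such sequence holds in probability.

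The next lemma compares the extremal polynomials of two measures, in the spirit of Lubinsky [9].

**Lemma 4.2.** *Let $j\ge1$ and $t_k\to t\in(0,\infty)$. Let $f$ be tame, with $\deg f\le k$, $f(0)=1$ and $\int\lambda^jf^2d\nu=O(1)$. Write $r_{k,j}=f+\lambda p$ and $p=\|p\|_{(j)}q$, where $\deg q<k$ and $\|q\|_{(j)}=1$. Then*
$$\|p\|_{(j)}\le(1+o(1))\Big|\int\lambda^{j+1}fq\,d\nu+\int\lambda^{j-1}fq\,d\xi\Big|+o(1).$$

*Proof.* By (2.2),
$$\|p\|_{(j)}\int\lambda^{j+2}q^2d\hat\nu=-\int\lambda^{j+1}fq\,d\hat\nu.\tag{4.4}$$
By (3.5), $q$ is tame, so (4.1) shows that the integral on the left is at least $1-o(1)$. The Cauchy–Schwarz inequality gives $\int\lambda^{j+1}|fq|\,d\nu=O(1)$. Now apply (4.1) to the right side. ∎

**Lemma 4.3.** *If $j\ge1$ and $\|x_{k,j}-x_{true}\|=O(1)$, then $\rho(r_{k,j})=O(1)$. In particular, (4.2) applies to $r_{k,j}$, and $\|x_{k,j}-x_{true}\|^2\ge(1-o(1))M_{k,0}-o(1)$.*

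*Proof.* Since $W(1)=O(1)$, we have $\sum_i\min(1,\lambda_i)e_i^2=O(1)$. By the last expression in (2.1), restricted to $\lambda_i\le1$, and the Cauchy–Schwarz inequality,
$$\sum_ir_{k,j}(\lambda_i)^2b_i^2\ge\sum_{\lambda_i\le1}e_i^2-O(1)=\sum_ie_i^2-O(1).$$
Suppose $\rho(r_{k,j})\ge K\ge1$. By Lemma 2.1, the left side is at most
$$\sum_i\mathrm e^{-K\lambda_i}e_i^2+\sum_i\mathrm e^{-\lambda_i}\big(\lambda_ic_i^2+2\sigma_i|c_ie_i|\big).$$
The second sum is $O(1)$, by (3.2) and the Cauchy–Schwarz inequality. So $W(K)$ is bounded by a constant independent of $K$. The limit in (4.3) is unbounded in $K$, and hence $\rho(r_{k,j})$ is bounded. ∎

## 5. The regularization of LSQR and LSMR

We begin with slow decay, where the comparison can be solved exactly. This range contains the exponent $\alpha=1/4$ of two-dimensional tomography.

**Theorem 5.1.** *Assume (1.2) with $\alpha<1/2$, and let $\chi$ be the positive root of*
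$$\chi+\frac{a+3}{(a+1)(a+4)^2}\,\chi^2=1.$$
*In the small noise limit, $E_{lsmr}/E_{lsqr}\to R(a)$ in probability, where*
$$R(a)^2=\frac{3(a+2)}{a+6-2a\chi/(a+1)}\Big(\frac\chi3\Big)^{a/(a+2)}.\tag{5.1}$$
*We have $R(a)<1$ for all sufficiently small $a>0$, and $R(a)>1$ for all sufficiently large $a$. For every $a>0$, the best index of LSMR minus that of LSQR tends to $+\infty$ in probability.*

*Proof.* Let $t_k\to t\in(0,\infty)$. Then
$$s_k:=1/M_{k,2}\to s:=\frac{t^{a+2}}{\Gamma(a+2)\Gamma(a+3)}.$$
We apply Lemma 4.2 for $j=1,2$ with
$$f_1=(1+s_k)\phi_{k,1}-s_k\phi_{k,2},\qquad f_2=\phi_{k,2}.$$
The first choice is Uvarov's formula for adding a point mass [11].

For $\deg q<k$, orthogonality gives $\int\lambda^2f_1q\,d\nu=-q(0)$ and $\int\lambda^3f_2q\,d\nu=0$. For the normalized $q$ of the lemma, (3.1) and (3.2) give $\int f_1q\,d\xi=q(0)+o(1)$ and $\int\lambda f_2q\,d\xi=o(1)$, respectively. Hence $r_{k,j}=f_j+\lambda p$ with $\|p\|_{(j)}\to0$. By (3.5), $p\to0$ locally uniformly, and so $\int\lambda^2p^2d\nu\to0$.

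Also $\int g^2d\xi=\rho(r_{k,j})^2+o(1)$, and $\rho(\phi_{k,j})\to t/(a+j+1)$. By (4.2) and (3.4), the squared errors of $x_{k,1}$ and $x_{k,2}$ tend to
$$\mathcal E_1=\frac{(1+s)^2G_{11}-2s(1+s)G_{12}+s^2G_{22}}{t^a}+\Big(\frac{t(a+3+s)}{(a+2)(a+3)}\Big)^2,\qquad \mathcal E_2=\frac{G_{22}}{t^a}+\Big(\frac t{a+3}\Big)^2.$$

In particular $E_j=O(1)$, so Lemma 4.3 applies at a best index $k$. It shows that $M_{k,0}$ is bounded, so $t_k$ stays away from zero. It also shows that $\rho(r_{k,j})$ is bounded. This quantity increases with $k$, and its limit along $t_k\to t$ is at least $t/(a+3)$. Thus $t_k$ is bounded at a best index, and $E_j^2\to\min_t\mathcal E_j$.

Substituting the values of $G_{ij}$ gives $\mathcal E_j=C_a\,s^{-a/(a+2)}H_j(s)$, with the same constant $C_a$ for both methods, where
$$H_1=2-\frac{2as}{a+3}+\frac{2a(a+1)s^2}{(a+3)(a+4)}+a(a+1)s\Big(1+\frac s{a+3}\Big)^2,$$
$$H_2=\frac{6(a+2)^2}{(a+3)(a+4)}+\frac{a(a+1)(a+2)^2}{(a+3)^2}\,s.$$
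Put $s_*=(a+3)/((a+1)(a+4))$. The unique minimizer of $\mathcal E_2$ is $s=3s_*$. The unique minimizer of $\mathcal E_1$ is $s=\chi s_*$, because
$$(a+2)sH_1'-aH_1=\frac{2a}{a+3}(s+1)\big[(a+1)s(s+a+4)-(a+3)\big].$$
Reducing $H_1$ modulo the quadratic in brackets, we find
$$H_1(\chi s_*)=\frac{(a+2)^2}{(a+3)(a+4)}\Big(a+6-\frac{2a\chi}{a+1}\Big),\qquad H_2(3s_*)=\frac{3(a+2)^3}{(a+3)(a+4)}.$$
This proves (5.1). The claim about the best indices follows from $\chi<3$ and $t_{k+1}/t_k\to1$.

As $a\to\infty$, we have $\chi=1+O(a^{-2})$ and $a\log R(a)\to\log3-1>0$. As $a\downarrow0$, we have $\chi\to\chi_0=4(\sqrt7-2)/3$ and
$$\frac{\log R(a)}a\to\frac{1+\chi_0}6+\frac14\log\frac{\chi_0}3\approx-0.0019<0.\qquad∎$$

**Remark 5.1.** Formula (5.1) gives the following values.

| $a$ | 0.1 | 0.5 | 1 | 2 | 5 | 20 |
|---|---|---|---|---|---|---|
| $R(a)$ | 0.9999 | 1.0005 | 1.0019 | 1.0042 | 1.0060 | 1.0035 |

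The two best errors are very close, as the experiments in [8] also found. But LSQR is already the more accurate solver at $a=1/2$, and it reaches its best iterate sooner.

We now turn to the mildly and moderately ill-posed problems of [8].

**Theorem 5.2.** *Let $\alpha>1/2$, $j\ge1$ and $\varepsilon>0$. There is $\beta_0=\beta_0(\alpha,j,\varepsilon)$ such that, for every fixed $\beta\ge\beta_0$ in (1.2),*
$$\left|\,\beta\Big(\frac{E_{j+1}}{E_j}-1\Big)-\frac{1+\gamma}2\Big(\log\frac{4j+2}{j+1}-1\Big)\right|<\varepsilon$$
*with probability tending to one in the small noise limit. In particular, for every sufficiently large fixed $\beta$, $E_{lsmr}>E_{lsqr}$ with probability tending to one.*

*Proof.* We take the small noise limit first, along subsequences on which the quantities involved converge. All estimates below concern these limits. The symbols $O$, $o$ and $\asymp$ now refer to $a\to\infty$. They depend only on $\alpha$ and $j$, and are uniform in the parameter $y$ introduced next.

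*Step 1: the noisy polynomial.* Let $t_k\to t=a\,\mathrm e^{y/a}$ with $|y|\le2\log a$. Write $\phi=\phi_{k,j}$, $\rho=\rho(\phi)$ and $\delta=1/M_{k-1,j+2}$. By (3.3) and the choice of $h$,
$$M_{k,0}=\frac{\mathrm e^{-y}}a,\quad M_{k,j}\asymp\mathrm e^{-y}a^{j-1},\quad \delta\asymp\mathrm e^ya^{-j-1},\quad \rho=1+\frac{y-j-1}a+o(1/a).\tag{5.2}$$
The first positive zero of $J_d$ exceeds $d$ [12, §15.3], so $\theta_1(\phi)\ge(1-o(1))a/4$.

Stirling's formula gives $h\asymp a^{-1}(\mathrm e^2/a)^a$. Since $5<\mathrm e^2<8$, (3.1) and (3.2) provide an exponentially small $\epsilon_a$ with
$$\nu[0,a/8]\le\epsilon_a,\qquad d\xi\le\epsilon_a\lambda^2d\nu\ \text{ on }[a/5,\infty).\tag{5.3}$$

Write $r=r_{k,j}=\phi+\lambda p$, and apply Lemma 4.2 with $f=\phi$. The integral against $\nu$ vanishes. By (2.3) and (3.5), the integral against $\xi$ over $[0,a/5]$ is $O(\delta^{1/2})$. The rest of it is at most $\epsilon_aM_{k,j}^{1/2}$ in modulus. Using (3.5) once more, we obtain
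$$\|p\|_{(j)}^2=O(\delta),\qquad |p|=O(\delta)\ \text{ on }[0,a/5].\tag{5.4}$$

*Step 2: the error.* Assume in addition that $y\le Y:=\log\log a$. Splitting the integral at $a/8$ gives $\int\lambda^2p^2d\nu=O(\delta a^{-j})$. Together with (3.4), this yields
$$\int r^2d\nu=(1+O(1/a))\binom{2j}j\frac{\mathrm e^{-y}}a+O(a^{-2}).\tag{5.5}$$

Next consider $\int g^2d\xi$. By (3.2) and (5.3), the range $\lambda>a/5$ contributes $O(a^{-1-\gamma})$. On $[0,a/5]$ we have $g=(1-\phi)/\lambda-p$, and omitting $p$ changes the integral by $O(\delta\sqrt a)=o(1/a)$.

The first two coefficients of $\Phi_{a+j}$ show that the zeros of the limit of $\phi$ satisfy $\sum_l\theta_l^{-2}=\rho^2/(a+j+2)$. Taking logarithms in its product expansion [12, §15.41], and using the bound on $\theta_1$, we get
$$\phi=\mathrm e^{-z}\Big(1-\frac{z^2}{2a}+O\Big(\frac{z^2+z^4}{a^2}\Big)\Big),\qquad z=\rho\lambda,\quad0\le\lambda\le a/5.\tag{5.6}$$
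Hence $\int g^2d\xi=\rho^{1+\gamma}(V_0+V'/a)+o(1/a)$, where
$$V_0=\int_0^\infty\frac{(1-\mathrm e^{-z})^2}{z^{2+\gamma}}dz=\frac{2(2^\gamma-1)\Gamma(1-\gamma)}{\gamma(1+\gamma)},\qquad V'=\int_0^\infty\frac{(1-\mathrm e^{-z})\mathrm e^{-z}}{z^{\gamma}}dz.$$
By (4.2), (5.2) and (5.5),
$$\|x_{k,j}-x_{true}\|^2=V_0+\frac1a\Big[V'+(1+\gamma)V_0(y-j-1)+(1+o(1))\binom{2j}j\mathrm e^{-y}+o(1)\Big].$$
The minimum of this expression over $-2\log a\le y\le Y$ is
$$V_0\Big[1+\frac{1+\gamma}a\Big(\log\binom{2j}j-j+C_\alpha\Big)+o(1/a)\Big],\tag{5.7}$$
where $C_\alpha$ does not depend on $j$.

*Step 3: all other iterates.* Let $k_-$ and $k_+$ correspond to $y=-2\log a$ and $y=Y$, and let $k$ be a best index. Lemma 4.3 applies to $k$. If $k\le k_-$, the squared error is at least $M_{k_-,0}=a$, which exceeds (5.7).

To exclude $k\ge k_+$, we first bound the smallest zero $\theta_+$ of $r_+=r_{k_+,j}$. Let $q$ be the multiple of $r_+/(1-\lambda/\theta_+)$ with $\|q\|_{(j)}=1$. Using (2.2), splitting at $a/8$, and applying (3.5) and Lemma 4.1, we find
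$$\frac1{\theta_+}=\frac{\int\lambda^{j+1}q^2d\hat\nu}{\int\lambda^{j+2}q^2d\hat\nu}\le\frac8a+\delta\int_{[0,a/8]}\lambda^{j+1}d\hat\nu=\frac8a+O(\delta a^{j-\gamma})\le\frac9a.$$
By (5.2) and (5.4), $\rho_+:=\rho(r_+)=1+(Y+O(1))/a$.

Suppose $k\ge k_+$, and write $\rho(r_{k,j})=\rho_++\Delta$. Every $1/\theta_l$ increases with $k$, so $\Delta\ge0$ and $1/\theta_1(r_{k,j})\le9/a+\Delta$. By (4.2) and (2.3), the squared error is at least
$$\int_0^{\theta_1}\frac{(1-\mathrm e^{-(\rho_++\Delta)\lambda})^2}{\lambda^{2+\gamma}}d\lambda\ge V_0(\rho_++\Delta)^{1+\gamma}-\frac{(9/a+\Delta)^{1+\gamma}}{1+\gamma}.$$
Since $(1+\gamma)V_0\ge2\log2>1$, the right side increases with $\Delta$. At $\Delta=0$ it is at least $V_0(1+Y/a)$ for large $a$, which also exceeds (5.7).

Thus every limit point of $E_j^2$ has the form (5.7). The theorem follows from $\binom{2j+2}{j+1}/\binom{2j}j=(4j+2)/(j+1)\ge3>\mathrm e$ and $a/\beta\to1$. ∎

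**Remark 5.2.** For fixed $k<n$, the zeros of $r_{k,j}$ increase with $j$ and stay below the corresponding $k$ largest $\sigma_i^2$. They are therefore better spectral approximations for larger $j$. Yet each step $j\to j+1$ with $j\ge1$ increases the best error once $\beta$ is large. This does not conflict with the matrix inequalities in [8, Theorems 6.1 and 6.3], but it shows that they cannot imply an ordering of the best errors.

## 6. The regularization of MCGME

For MCGME, the conclusion of [8] can be strengthened.

**Theorem 6.1.** *Let $\alpha>1/2$ and $\varepsilon>0$. For every sufficiently large fixed $\beta$ in (1.2), with probability tending to one in the small noise limit,*
$$E_{mcgme}\le(\kappa+\varepsilon)E_{lsqr},\qquad \kappa^2=\frac{\gamma\,\big(4-2^\gamma(3-\gamma)\big)}{4(2^\gamma-1)}<\frac1{4\log2}.$$
*Thus $\kappa<0.601$. For $\alpha=1$ we have $\kappa\approx0.374$, and $\kappa\to0$ as $\alpha\downarrow1/2$.*

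*Proof.* In Step 1 above take $j=2$ and $y=\frac32\log a$, and use the notation of Lemma 2.2.

First fix $a$ and consider the quotient in (2.4) with $\phi=\phi_{k,2}$. Its numerator is bounded, by (4.1) and (3.2). Its denominator tends to infinity, by Lemma 4.1 and the divergence of $\int\lambda^{-1}d\xi_\infty$ at zero. Hence $\vartheta_0\to0$.

Write $w=\phi+\lambda p$. By (2.4), equation (4.4) holds with $f=\phi$ and the additional term
$$\vartheta_0\int\lambda^2(\phi+\lambda p)q\,d\hat\nu=o(1)\big(1+\|p\|_{(2)}\big)$$
on the right. So the conclusion of Lemma 4.2 holds for $w$, and therefore so does (5.4). In particular $w$ is tame, and $c_*-\rho(w)\to0$.

Now let $a\to\infty$, with the conventions of the previous proof. We have $M_{k,2}\asymp a^{-1/2}$, $\delta\asymp a^{-3/2}$ and $c_*\to1$. For $r=(1+c_*\lambda)w$,
$$\int r^2d\nu=O\Big(\nu[0,1]+\int\lambda^2w^2d\nu\Big)=O(M_{k,2}+\delta)\to0.$$
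As before, the range $\lambda>a/5$ contributes $o(1)$ to $\int g^2d\xi$. On $[0,a/5]$,
$$g=\frac{1-(1+c_*\lambda)\phi}\lambda-(1+c_*\lambda)p.$$
The squared $L^2(\xi)$ norm of the last term is $O(\delta^2a^{3-\gamma})=o(1)$. The first term is $O(\min(1,1/\lambda))$, and $\phi\to\mathrm e^{-\lambda}$ by (5.6). By (4.2) and dominated convergence, the squared error of $x_k^{mcgme}$ tends to
$$V_1=\int_0^\infty\frac{(1-(1+z)\mathrm e^{-z})^2}{z^{2+\gamma}}dz=\frac{\Gamma(1-\gamma)\big(4-2^\gamma(3-\gamma)\big)}{2(1+\gamma)}.$$
By (5.7), $E_{lsqr}^2\to V_0$, and $V_1/V_0=\kappa^2$. The bound on $\kappa$ follows from $2^\gamma-1>\gamma\log2$ and $2^\gamma(3-\gamma)>3$ for $0<\gamma<1$. ∎

## 7. Problems on which any one of the three solvers wins

Without the model (1.2), the differences between the solvers can be arbitrarily large.

**Theorem 7.1.** *Fix $J\in\{0,1,2\}$. For all large $n$ there is a square problem (1.1) of order $n$ with simple singular values, $\|x_{true}\|=\sqrt3$ and $\eta=1/n$, such that:*

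1. *$\|A\|\le2$, $\sigma_n\to0$, and $|u_i^Tb_{true}|\le C_\beta\sigma_i^{1+\beta}$ for every $\beta>0$, with $C_\beta$ independent of $n$;*
2. *$E_J=O_P(1/n)$;*
3. *with probability tending to one, the best TSVD error and the two $E_j$ with $j\in\{0,1,2\}\setminus\{J\}$ are at least $c/\sqrt n$, for an absolute constant $c>0$.*

*Proof.* The shifted Chebyshev polynomial
$$T(\lambda)=8(\lambda-1)^4-8(\lambda-1)^2+1$$
satisfies $T(0)=T(1)=T(2)=1$. Denote its zeros by $z_1,z_2,\zeta,z_3$, where $0<z_1<z_2<1<\zeta<z_3<2$, and put $S=T/(1-\lambda/\zeta)$. For $0<\omega<1$ let
$$\mu_\infty=\omega\delta_1+(1-\omega)\delta_2,\qquad \zeta_j=\frac{\int\lambda^{j+1}S^2d\mu_\infty}{\int\lambda^jS^2d\mu_\infty}.$$
Then $\zeta_j$ is strictly increasing in $j$. Since $1<\zeta<2$, we can choose $\omega$ so that $\zeta_J=\zeta$.

Let $A$ be diagonal, with the following squared singular values:

- the three numbers $z_1,z_2,z_3$;
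- the numbers $z_12^{-l}$ for $1\le l\le\sqrt n$;
- $\lfloor\omega n\rfloor$ distinct numbers within $1/n$ of $1$;
- distinct numbers within $1/n$ of $2$ for the rest.

Let $x_{true}$ be the sum of the three right singular vectors belonging to $z_1,z_2,z_3$. Claim 1 is immediate.

Multiply $b$ by $\sqrt n$, so that the noise variance becomes $1/n$. We must show that $E_J=O_P(n^{-1/2})$ and that the other best errors stay away from zero. With probability tending to one, the atoms of $\mu=\sum_ib_i^2\delta_{\lambda_i}$ at $z_1,z_2,z_3$ have masses $\asymp n$. Let $\mu'$ be the rest of $\mu$. By Chebyshev's inequality, each moment of $\mu'$ differs from that of $\mu_\infty$ by $O_P(n^{-1/2})$.

*The steps $k=3,4$.* Put $f=S$ for $k=3$ and $f=(1-\lambda/\zeta_j)S$ for $k=4$. Write $r_{k,j}=f+\lambda p$, and $p=dS+p_0$ with a constant $d$ and $\deg p_0\le2$. Note that $d=0$ if $k=3$. By (2.2),
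$$N^2:=\int\lambda^{j+1}p^2d\mu=-d\int\lambda^jfS\,d\mu'-\int\lambda^jfp_0\,d\mu'.$$
Interpolation at $z_1,z_2,z_3$ shows that the coefficients of $p_0$ are $O(N/\sqrt n)$. The mass of $\mu$ near $1$ then gives $d=O(N)$. For $k=4$ we have $\int\lambda^jfS\,d\mu_\infty=0$. Hence, in both cases, $N=O_P(n^{-1/2})$, and
$$\|x_{k,j}-x(f)\|^2=\int\lambda p^2d\mu=O(N^2)=O_P(1/n).$$

If $(k,j)=(4,J)$, then $f=T$. In (2.1), the three signal components and the geometric tail contribute $O_P(1/n)$ to the squared error. On both clusters $1-T=O(1/n)$. This proves claim 2.

In all other cases $f(1)\ne1$. The cluster near $1$ then contributes a quantity tending in probability to $\omega(1-f(1))^2>0$.

*The steps $k\le2$.* For $\deg r\le2$ and $r(0)=1$, the sum $\sum_lr(z_l)^2$ is bounded below by a positive constant. By (2.1), the error tends to infinity.

*The steps $k\ge5$.* For $j\ge1$, comparison with $(1-\lambda)(1-\lambda/2)S$ shows that $\int\lambda^{j-1}r_{k,j}^2d\mu\to0$ in probability, uniformly in $k$. By (2.1), the cluster near $1$ contributes $\omega+o(1)$ to the squared error.

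For $j=0\ne J$, the orthogonal projection of $x_{k,0}$ onto $\mathcal K_4$ is $x_{4,0}$. Hence $\|x_{k,0}-x_{4,J}\|\ge\|x_{4,0}-x_{4,J}\|$. The right side stays away from zero, while $\|x_{4,J}-x_{true}\|\to0$.

Finally, a TSVD solution either omits the signal component at $z_1$ or contains the whole cluster near $1$. This completes the proof of claim 3. ∎

## 8. Conclusions

The ordering of CGME, LSQR and LSMR by their spectral approximations does not carry over to their best errors. For general spectra, each solver can beat the other two by a factor of order $\sqrt n$ under white noise.

In the small noise limit of the power law model with $\alpha\ne1/2$, LSQR is strictly more accurate than LSMR for sufficiently smooth solutions. The margin is small. This supports the observation in [8] that the two solvers have nearly the same accuracy, while refuting the inequality between them. For $\alpha>1/2$ and sufficiently smooth solutions, MCGME is better than both by a substantial factor.

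Our thresholds on $\beta$ for $\alpha>1/2$ are not explicit, and we have not treated $\alpha=1/2$ or severely ill-posed problems. We have also not shown that the constant $\kappa$ in Theorem 6.1 is attained, or that $\sqrt n$ is the largest possible order in Theorem 7.1.

## References

[1] G. Blanchard and P. Mathé, *Conjugate gradient regularization under general smoothness and noise assumptions*, J. Inverse Ill-Posed Probl., 18 (2010), pp. 701–726.

[2] T. S. Chihara, *An Introduction to Orthogonal Polynomials*, Gordon and Breach, New York, 1978.

[3] B. Eichinger, M. Lukić, and H. Woracek, *Necessary and sufficient conditions for universality limits*, arXiv:2409.18045, version of November 2026.

[4] M. Hanke, *Conjugate Gradient Type Methods for Ill-Posed Problems*, Longman, Essex, 1995.

[5] M. Hanke, *On Lanczos based methods for the regularization of discrete ill-posed problems*, BIT, 41 (2001), pp. 1008–1018. (Earlier work on truncating the projected problem, as MCGME does.)

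[6] P. C. Hansen, *Rank-Deficient and Discrete Ill-Posed Problems*, SIAM, Philadelphia, 1998.

[7] L. Hucker and M. Reiß, *Early stopping for conjugate gradients in statistical inverse problems*, arXiv:2406.15001.

[8] Z. Jia, *Regularization properties of the Krylov iterative solvers CGME and LSMR for linear discrete ill-posed problems with an application to truncated randomized SVDs*, arXiv:1812.04762.

[9] D. S. Lubinsky, *A new approach to universality limits involving orthogonal polynomials*, Ann. of Math., 170 (2009), pp. 915–939.

[10] A. S. Nemirovskii, *The regularizing properties of the adjoint gradient method in ill-posed problems*, USSR Comput. Math. Math. Phys., 26 (2) (1986), pp. 7–16.

[11] V. B. Uvarov, *The connection between systems of polynomials orthogonal with respect to different distribution functions*, USSR Comput. Math. Math. Phys., 9 (6) (1969), pp. 25–36.

[12] G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed., Cambridge University Press, 1944.
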